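# How to Repair Mean Absolute Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean absolute error (MAE) satisfies four of the five axioms that d'Eon et al. (2024) propose for evaluating behavioral models, but it is improper: the true distribution need not minimize its expectation. The standard proper alternatives are Bregman divergences, which respond only quadratically to small errors. We ask whether a Lipschitz loss can keep MAE's four axioms and its linear response while being proper at every sample size. We show that this is possible exactly when there are at least three actions. With three actions, all five axioms can be met. Away from the boundary of the simplex, our losses match MAE on small errors to any prescribed relative accuracy. Their regret is linear in the prediction's error down to the sampling scale $n^{-1/2}$. This is optimal among Lipschitz losses, and no proper scoring rule achieves it.

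## 1 Introduction

Half of a model's mean absolute error is the fraction of participants who would have to change their action for the data to match the model. This makes MAE easy to read. In the axiomatic comparison of d'Eon, Greenwood, Leyton-Brown, and Wright (2024), its only defect is that it can prefer a wrong prediction to the true distribution in expectation. They recommend squared L2 error instead, which fixes this defect but squares the scale.

Is the squaring necessary? There are reasons to think so. MAE has a kink at every possible empirical distribution, and these kinks attract the optimal prediction. One could try to cancel their effect separately for each sample size, but one of the axioms forbids this. A single function of the prediction and the empirical distribution must be proper for all sample sizes at once.

We show that the answer depends on the number of actions. With two actions, no proper Lipschitz loss responds linearly to small errors. With three or more, MAE can be repaired. The reason is arithmetic. Empirical distributions lie on lattices, and in two or more dimensions most lattice points are isolated from all other lattices of comparable mesh. We can adjust the loss near these points to make one sample size exactly proper, with little effect on the others.

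*The forecaster's view: the square-root barrier.* The regret of a proper scoring rule is a Bregman divergence (Savage 1971; Gneiting and Raftery 2007). Bao and Takatsu (2025) show, for a broad class of such rules, that regret cannot control a prediction's error at better than a square-root rate. Frongillo and Waggoner (2021) prove a related barrier for smooth, locally strongly convex surrogates. They obtain linear rates for polyhedral surrogates, whose targets are finite decisions. A quadratic relation also appears in the truthful calibration measure of Hartline, Hu, and Wu (2026). Our losses elicit the whole distribution and have linear regret above the sampling noise.

*The elicitation view: multiple observations.* Casalaina-Martin et al. (2017) observe that the laws of i.i.d. samples form a nonconvex set, which gives losses on several observations extra freedom. We rely on this freedom. Frongillo, Kimpara, and Waggoner (2022) use unbiased estimation to implement polynomial divergences, with formulas that depend on the sample size. Properization (Brehmer and Gneiting 2020) replaces a prediction by its Bayes act, which for MAE also depends on the sample size.

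*The statistician's view: bias reduction.* One step of our construction removes a skewness term from an estimating equation, in the spirit of Firth (1993). That step is only asymptotic. The main work is to make the equation exact at every sample size.

## 2 Setup and Existing Losses

There are $d\ge2$ actions. Let $\Delta$ be the simplex of distributions over them, with vertices $e_a$, and let $\Delta^\eta=\{f\in\Delta:\min_a f_a\ge\eta\}$. Let $\Delta_n$ be the set of empirical distributions of $n$ observations. We write $|\cdot|$ for the Euclidean norm.

We consider losses $\ell(f,q)$ that depend only on a prediction $f$ and an empirical distribution $q$. This is the axiom of **Empirical Distribution Sufficiency (EDS)**. Write $\mathbb E_p$ for the expectation when $q$ comes from $n$ independent draws from $p$, and define

$$R_n(f,p)=\mathbb E_p\,\ell(f,q),\qquad \mathrm{Reg}_n(f,p)=R_n(f,p)-R_n(p,p).$$

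Write $f\succ_r g$ if $f\neq g$ and each $f_a$ lies weakly between $g_a$ and $r_a$. The remaining axioms of d'Eon et al. are as follows.

- **Sample Pareto-Alignment (SPA):** $f\succ_q g$ implies $\ell(f,q)<\ell(g,q)$.
- **Counterfactual Pareto-Regularity (CPR):** for $q,q'\in\Delta_n$, $q\succ_f q'$ implies $\ell(f,q)<\ell(f,q')$.
- **Zero Minimum (ZM):** $\ell(q,q)=0$.
- **Distributional Pareto-Alignment (DPA):** $f\succ_p g$ implies $R_n(f,p)<R_n(g,p)$ for all $n$.

DPA strengthens **Distributional Propriety (DP)**, which requires $\mathrm{Reg}_n(f,p)>0$ for all $n$ and $f\ne p$.

Squared L2 error, $|f-q|^2$, satisfies all of these. MAE, $\|f-q\|_1$, satisfies all but DP and DPA. For example, with one observation its expectation is $2(1-p\cdot f)$, which is minimized by predicting the mode.

## 3 Formalizing an Ideal Repair

A repair should keep two quantitative features of MAE. First, small changes to the prediction or the data should change the loss only a little.

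**Axiom (Stability).** *The function $\ell$ is Lipschitz in $(f,q)$.*

A stable loss extends uniquely to a Lipschitz function on $\Delta\times\Delta$, and we identify it with this extension. Second, the loss should register small errors in proportion to their size.

**Axiom (Linear Sensitivity).** *For each $\eta>0$ there is $c>0$ such that $\ell(f,q)\ge c\|f-q\|_1$ for all $f\in\Delta^\eta$ and all $q$.*

Proposition 5.2 shows that, for a stable proper loss with ZM, $c$ must depend on $\eta$.

**Definition 3.1.** *A* proper repair *of MAE is a loss satisfying SPA, DP, EDS, CPR, ZM, Stability, and Linear Sensitivity.*

In particular, a proper repair is within constant factors of MAE for predictions in any $\Delta^\eta$.

## 4 Rounded Absolute Errors

Our main result is that proper repairs exist when there are at least three actions.

**Theorem 4.1.** *Let $d\ge3$ and $\eta,\delta>0$. There are a proper repair $\ell$ of MAE and a constant $c>0$ with the following properties.*

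1. *If $f\in\Delta^\eta$ and $|f-q|\le c$, then*
$$(1-\delta)\|f-q\|_1\le\ell(f,q)\le(1+\delta)\|f-q\|_1.$$
2. *For all $p\in\Delta^\eta$, $f\in\Delta$, and $n\ge1$,*
$$\mathrm{Reg}_n(f,p)\ge c\min\{|f-p|,\ \sqrt n\,|f-p|^2\}.$$
3. *If $d=3$, then $\ell$ also satisfies DPA.*

The proof is in Appendices A–C. In outline, we write $x=q-f$ and replace $\|x\|_1$ by the *rounded absolute error*

$$\Psi(x)=\frac1{d-1}\sum_{a\ne b}\psi_{ab}(x),\qquad \psi_{ab}(x)=\sqrt{x_a^2+\varepsilon^2x_b^2},$$

where the sum is over ordered pairs. It satisfies $\|x\|_1\le\Psi(x)\le(1+\varepsilon)\|x\|_1$. When $d\ge3$, its kinks have codimension two.

We cut $\Psi$ off near the boundary and correct it for skewness. The moment equations that make the truth a stationary point then fail by only $O(n^{-2})$. We solve them exactly using bumps of height $O(n^{-2})$ at isolated points of $\Delta_n$. There is room for bumps of width $n^{-19/10}$, so their slopes tend to zero. A large multiple of squared L2 error absorbs the side effects.

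With two actions, rounding only rescales MAE. The next theorem shows that no other method works either.

**Theorem 4.2.** *Let $d=2$, and identify $\Delta$ with $[0,1]$. If $\ell\ge0$ satisfies DP, EDS, ZM, and Stability, then for every $\eta\in(0,1/2)$,*
$$\int_\eta^{1-\eta}\ell(t,t+x)\,dt=o(|x|)\qquad\text{as }x\to0.$$

We prove this in Appendix D by Fourier analysis in the sample size. Since SPA and ZM imply $\ell\ge0$, the two theorems answer our question.

**Corollary 4.3.** *MAE has a proper repair if and only if $d\ge3$.*

## 5 Evaluating Existing Loss Functions

We now compare the repairs with existing losses.

| Axiom | MAE | Squared L2 | Repair, $d=3$ | Repair, $d\ge4$ |
|---|:-:|:-:|:-:|:-:|
| SPA, EDS, CPR, ZM, Stability | ✓ | ✓ | ✓ | ✓ |
| DP | – | ✓ | ✓ | ✓ |
| DPA | – | ✓ | ✓ | not claimed |
| Linear Sensitivity | ✓ | – | ✓ | ✓ |

*Bregman divergences and scoring rules.* For comparison, we record the standard form of the square-root barrier.

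**Proposition 5.1.** *No Bregman divergence is linearly sensitive. For a Bregman divergence or a proper scoring rule, regret does not depend on $n$, and at almost every $p$ it is $O(|f-p|^2)$ as $f\to p$.*

*Proof.* In both cases, regret is the Bregman divergence of a fixed convex function $B$. By Alexandrov's theorem, at almost every $p$ the subgradients of $B$ along the simplex satisfy $|dB(f)-dB(p)|=O(|f-p|)$. The two divergences between $f$ and $p$ are nonnegative and sum to $(dB(f)-dB(p))\cdot(f-p)$. Hence both are $O(|f-p|^2)$. ∎

*Other stable losses.* The regret bound in Theorem 4.1 has the best possible order, and linear sensitivity cannot be uniform up to the boundary.

**Proposition 5.2.** *Let $\ell$ satisfy DP, EDS, ZM, and Stability. For $p\in\Delta^\eta$,*
$$\mathrm{Reg}_n(f,p)\le C_\eta\min\{|f-p|,\sqrt n|f-p|^2\}.$$
*Moreover, $f_t=(1-t)e_1+te_2$ satisfies $\ell(f_t,e_1)=O(t^2)$ as $t\to0$.*

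*Proof.* By DP,
$$\mathrm{Reg}_n(f,p)\le \mathrm{Reg}_n(f,p)+\mathrm{Reg}_n(p,f)=(\mathbb E_p-\mathbb E_f)[\ell(f,q)-\ell(p,q)].$$
The bracket is $O(|f-p|)$, so Lemma A.2, with $f$ and $p$ exchanged, gives the first claim. For the second, DP with $n=1$ and $p=f_t$ gives
$$(1-t)\ell(f_t,e_1)\le t[\ell(e_1,e_2)-\ell(f_t,e_2)]=O(t^2).\qquad∎$$

*The Bregman characterization.* Theorem 4.4 of d'Eon et al. states that a suitably differentiable loss that satisfies DP, and is uniquely minimized at $f=q$, is a Bregman divergence plus a function of the data. Our repairs have kinks, but the statement fails for smooth losses too. Its proof adapts a result of Abernethy and Frongillo (2012) by treating a mixture of i.i.d. laws as i.i.d., which is not valid for $n\ge2$.

**Example 5.3.** Take $d=2$, $n=3$, and $m(f)=(f-\frac13)(f-\frac23)$. Let $\ell(q,q)=0$. Let $\partial_f\ell(f,q)$ be $2(f-q)$, plus $fm(f)$ when $q=\frac13$, and minus $(1-f)m(f)$ when $q=\frac23$. Then $\partial_f\ell$ has the sign of $f-q$, and
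$$\partial_fR_3(f,p)=(f-p)\,[2+3p(1-p)m(f)]$$
has the sign of $f-p$. But $\partial_f\ell$ is not affine in $q$, so $\ell$ is not a translated Bregman divergence.

This does not affect their result that the losses they recommend satisfy the axioms.

## 6 Conclusions

Propriety does not force behavioral models to be evaluated on a squared scale. With three or more actions, one loss can be proper at every sample size, respect Pareto improvements in both the prediction and the data, and measure small errors almost as MAE does. With two actions, no stable loss can.

*Limitations and Future Work.* Theorem 4.1 is an existence result. Its constants are poor, and we do not propose the loss for routine use. We have not determined whether a proper repair can satisfy DPA when $d\ge4$, or whether Theorem 4.2 holds with SPA and CPR in place of Stability.

## References

- Abernethy, J., and Frongillo, R. 2012. A characterization of scoring rules for linear properties. *COLT*.
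- Bao, H., and Takatsu, A. 2025. Proper losses regret at least 1/2-order. *JMLR* 26.
- Brehmer, J., and Gneiting, T. 2020. Properization: constructing proper scoring rules via Bayes acts. *Ann. Inst. Statist. Math.* 72.
- Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. 2017. Multi-observation elicitation. *COLT*.
- d'Eon, G., Greenwood, S., Leyton-Brown, K., and Wright, J. R. 2024. How to evaluate behavioral models. *AAAI*. arXiv:2306.04778.
- Firth, D. 1993. Bias reduction of maximum likelihood estimates. *Biometrika* 80.
- Frongillo, R., Kimpara, D., and Waggoner, B. 2022. Proper losses for discrete generative models. arXiv:2211.03761.
- Frongillo, R., and Waggoner, B. 2021. Surrogate regret bounds for polyhedral losses. *NeurIPS*.
- Gneiting, T., and Raftery, A. 2007. Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hartline, J., Hu, L., and Wu, Y. 2026. A perfectly truthful calibration measure. *COLT*.
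- Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *JASA* 66.

# Appendices

- Appendix A proves three lemmas about empirical distributions.
- Appendix B constructs a loss for which the truth is stationary at every sample size.
- Appendix C verifies the axioms and proves Theorem 4.1.
- Appendix D proves Theorem 4.2.

## A Facts about Empirical Distributions

Fix a small $\eta>0$. Estimates are uniform over $f\in\Delta^\eta$, and positive constants $c,C$ may change from line to line. Let $T=\{x\in\mathbb R^d:\sum_ax_a=0\}$, and write

$$x=q-f,\qquad z=\sqrt n\,x,\qquad \langle u,v\rangle_f=\sum_a\frac{u_av_a}{f_a},\qquad \Sigma_f=\operatorname{diag}(f)-ff^\top.$$

Let $\varphi_f(z)\propto e^{-\|z\|_f^2/2}$ be the density of $N(0,\Sigma_f)$ on $T$. Let $P_n(q;f)$ be the probability of $q$ under $n$ draws from $f$. For $v\in T$, direct calculation gives

$$\partial_v^fP_n(q;f)=\sqrt n\,\langle v,z\rangle_f\,P_n(q;f),\qquad \langle v,\Sigma_f\,\xi\rangle_f=v\cdot\xi.\tag{1}$$

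We use the multinomial local limit theorem, which follows from Stirling's formula and Taylor expansion. For $|z|\le n^{1/10}$,

$$P_n(q;f)=\nu_n\varphi_f(z)\Big[1+n^{-1/2}Q_1+n^{-1}Q_2+O\big(n^{-3/2}(1+|z|)^9\big)\Big].\tag{2}$$

Here $\nu_n$ is the covolume of $n^{-1/2}(\mathbb Z^d\cap T)$. As functions of $z$, $Q_1$ is an odd polynomial of degree at most 3 and $Q_2$ is an even polynomial of degree at most 6. Their coefficients are smooth in $f$. Put $Q_0=1$. For the tails we use Hoeffding's inequality, $\Pr(|z|\ge t)\le2d\,e^{-2t^2/d}$.

**Lemma A.1 (Moments).** *Let $S\subset T$ be a subspace of codimension at least two, and let $j\in\{0,1\}$. Let $G_0$ be zero on $S$, smooth off $S$, invariant under translation by $S$, and positively homogeneous of degree $j$. If $G$ is a polynomial times $G_0$, then*
$$\mathbb E_fG(z)=\sum_{i=0}^2n^{-i/2}\int GQ_i\varphi_f+O(n^{-1-j/2}).$$

*Proof.* Let $h=n^{-1/2}$ and $F=GQ_i\varphi_f$. By (2) and the tail bound, it suffices to show that the Riemann sum of $F$ over any translate of $h(\mathbb Z^d\cap T)$ is $\int F+O(h^{j+2})$.

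With $\varrho=\min\{1,\operatorname{dist}(z,S)\}$, we have $|\nabla^kF|\le C_k\varrho^{j-k}e^{-|z|^2/4}$ off $S$. Multiply $F$ by a smooth cutoff at scale $h$ that vanishes within $h$ of $S$ and equals one beyond $2h$. This changes both the sum and the integral by $O(h^{j+2})$.

For $k=d+2$, the $k$th derivatives of the product have $L^1$ norm $O(h^{j+2-k})$. Poisson summation bounds its Riemann-sum error by $Ch^{j+2-k}\sum_{\xi\ne0}(h/|\xi|)^k=O(h^{j+2})$, where $\xi$ ranges over the dual of $\mathbb Z^d\cap T$. ∎

From now on, let $\mu=\min\{1,\sqrt n|p-f|\}$.

**Lemma A.2 (Changing the population).** *If $f\in\Delta^\eta$, $p\in\Delta$, and $|G(q)|\le A+B|q-f|$, then*
$$|(\mathbb E_p-\mathbb E_f)G|\le C(A\mu+B|p-f|),$$
*where $C$ depends only on $d$ and $\eta$.*

*Proof.* If $\mu=1$, use $\mathbb E_p|q-f|\le|p-f|+n^{-1/2}$ and $\mathbb E_f|q-f|\le n^{-1/2}$. Otherwise the $\chi^2$ divergence of $p^n$ from $f^n$ is $(1+\|p-f\|_f^2)^n-1\le C\mu^2$. Cauchy–Schwarz then gives the bound $C\mu(A+Bn^{-1/2})$. ∎

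Let $d\ge3$. Call $k/m\in\Delta_m$ *isolated* if $\gcd(k_1,k_2,m)=1$ and
$$r_1k_1+r_2k_2\not\equiv0\pmod m\qquad\text{for all }r\in\mathbb Z^2\text{ with }0<\|r\|_\infty\le m^{1/5}.$$

**Lemma A.3 (Isolated points).**

1. *An isolated point of $\Delta_m$ belongs to $\Delta_n$ only if $m\mid n$. Its distance to every other point of $\Delta_n$ is at least $m^{-4/5}/n$.*
2. *For large $m$, in every ball of radius $\sqrt{\eta/m}$ contained in $\Delta$, at least half of the points of $\Delta_m$ are isolated.*

*Proof.* Let $k/m$ be isolated, let $k'/n\in\Delta_n$, and set $r=n(k_1,k_2)-m(k_1',k_2')$. Then $r_2k_1-r_1k_2\equiv0\pmod m$. If $r\ne0$, it follows that $\|r\|_\infty>m^{1/5}$, so the distance exceeds $m^{1/5}/(mn)$. If $r=0$, the gcd condition gives $m\mid n$, and distinct points of $\Delta_n$ are at least $1/n$ apart.

For the second part, use $k_1,\dots,k_{d-1}$ as coordinates. The ball becomes an ellipsoid with axes of order $\sqrt m$. Count its points in planar slices with $k_3,\dots,k_{d-1}$ fixed. The fraction for which a given prime $\pi$ divides $k_1$ and $k_2$ is $\pi^{-2}+O(m^{-1/2})$, uniformly in $\pi$. We have $\sum_\pi\pi^{-2}<0.46$, and $m$ has $O(\log m)$ prime factors. So the gcd condition fails on a fraction at most $0.46+o(1)$.

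For each of the $O(m^{2/5})$ vectors $r$, the quantity $r_1k_1+r_2k_2$ ranges over an interval of length $O(m^{7/10})<m$. The congruence therefore confines $k$ to one hyperplane, which contains a fraction $O(m^{-1/2})$ of the points. In total these exclude a fraction $O(m^{-1/10})$. ∎

## B Constructing the Loss

Let $d\ge3$, $\eta<1/(4d)$, $0<\varepsilon\le1$, and $0<s_0\le\varepsilon\eta/2$. Constants in this appendix may depend on these parameters. Fix a smooth $\sigma:\Delta\to[0,1]$ that equals one on $\Delta^{2\eta}$ and is supported in the relative interior of $\Delta^\eta$. Set

$$s=s_0\sigma(f),\qquad w=s^{20},\qquad W=s^{16},\qquad \kappa(x)=\min_{a\ne b}(|x_a|+|x_b|).$$

The cut-off version of $\Psi$ is

$$\Lambda_0(f,q)=\frac1{d-1}\sum_{a\ne b}\Phi\big(s,\psi_{ab}(x)\big),\qquad \Phi(s,r)=r\,(s^2-r^2)_+^{10}.$$

For $r\ge0$ we have

$$|\partial_r\Phi-s^{20}|\le Cs^{18}r^2,\qquad |\partial_s\Phi|\le20s^{19}\min\{r,s\}.\tag{3}$$

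We set $\nabla\psi_{ab}=0$ wherever $\psi_{ab}=0$, which amounts to using symmetric difference quotients. For fixed rational $q$, each function of $f$ that we differentiate is a finite sum of $C^1$ functions and $C^1$ multiples of terms $\psi_{ab}(q'-f)$. The product rule and integration along segments therefore remain valid.

**Proposition B.1.** *There is a Lipschitz function $U(f,q)$, zero for $f\notin\Delta^\eta$, such that $|U|\le C|x|^2$ and:*

1. *for each $\theta>0$, $|\nabla_fU|+|\nabla_qU|\le\theta w+C_\theta\,\kappa(x)$;*
2. *$\mathbb E_f\nabla_f(\Lambda_0+U)(f,q)=0$ for all $f$ and all $n\ge1$.*

*Proof.* We construct $U$ as a sum $\Lambda_1+u$.

**Reduction to moments.** Write $\hat z=(1,z)\in\mathbb R\times T$. To obtain part 2 at sample size $n$, it suffices to find a smooth $H_n(f)$ with

$$\mathbb E_f[(\Lambda_0+U)\,\hat z]=\big(H_n,\ n^{-1/2}\Sigma_f\nabla H_n\big).\tag{4}$$

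Indeed, differentiate the first component in a direction $v\in T$. By (1) and the second component, $\partial_vH_n=\mathbb E_f\partial^f_v(\Lambda_0+U)+\partial_vH_n$.

**The skewness correction.** Let $\Gamma(x)=\prod_ax_a^2/|x|^{2d-1}$, with $\Gamma(0)=0$. This function is even and homogeneous of degree one. The matrix $J_f=\int\Gamma(z)zz^\top\varphi_f$ is positive definite on $T$. Define

$$h_1=w\int\Psi\varphi_f,\qquad V=J_f^{-1}\Big(\Sigma_f\nabla h_1-w\int z\,\Psi Q_1\varphi_f\Big),\qquad \Lambda_1=\zeta(x)\,\Gamma(x)\,V\cdot x.$$

Here $\zeta$ is smooth, equals one near zero, and vanishes for $|x|\ge\eta$. Since $\Gamma+|x||\nabla\Gamma|\le C\min_a|x_a|$, we have $|\Lambda_1|\le C|x|^2$ and $|\nabla\Lambda_1|\le C\kappa(x)$.

Put $\Lambda=\Lambda_0+\Lambda_1$ and $\Psi_3=\frac1{d-1}\sum_{a\ne b}\psi_{ab}^3$. For all $z$,

$$\Lambda=n^{-1/2}w\Psi(z)+n^{-1}\Gamma(z)V\cdot z-10n^{-3/2}s^{18}\Psi_3(z)+O(Wn^{-5/2}|z|^5).$$

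Because $d\ge3$, the set $\{z_a=z_b=0\}$ has codimension two in $T$. Lemma A.1 with $j=1$, parity, and the choice of $V$ now give

$$\mathbb E_f\Lambda=n^{-1/2}h_1+n^{-3/2}h_3+O(Wn^{-2}),\qquad \mathbb E_f[\Lambda z]=n^{-1}\Sigma_f\nabla h_1+O(Wn^{-2}),$$

where $h_3=\int\big(w\Psi Q_2+\Gamma\,(V\cdot z)\,Q_1-10s^{18}\Psi_3\big)\varphi_f$. The functions $h_1,h_3$ and their first two derivatives are $O(W)$.

For $n\ge3$, set $H_n=n^{-1/2}h_1+n^{-3/2}h_3$, and define the residual
$$\rho_n(f)=\mathbb E_f[\Lambda\hat z]-(H_n,n^{-1/2}\Sigma_f\nabla H_n).$$
We claim that

$$|\rho_n|\le CWn^{-2},\qquad|\nabla\rho_n|\le CWn^{-1/2}.\tag{5}$$

The first bound follows from the expansions above. For the second, the terms involving $H_n$ have gradient $O(Wn^{-1/2})$. Regard $F=\Lambda\hat z$ as a function of $(f,z)$. By (1),

$$\partial_v\mathbb E_fF=\mathbb E_f\,\partial_v^fF+\sqrt n\,\mathbb E_f\big[\langle v,z\rangle_fF-\partial_v^zF\big].$$

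The first term is $O(Wn^{-1/2})$ by (3). Also by (3), $F=n^{-1/2}wG+F'$, where $G=\Psi(z)\hat z$ and $|F'|+|\nabla_zF'|\le CWn^{-1}(1+|z|)^4$. So the second term is
$$w\,\mathbb E_f[\langle v,z\rangle_fG-\partial_vG]+O(Wn^{-1/2}).$$
The bracket integrates to zero against $\varphi_f$, by integration by parts. Its expectation is therefore $O(n^{-1/2})$ by Lemma A.1. This proves (5).

**The bumps.** We will choose a large $D$ and then a large $N$. Fix a smooth $\tau\ge0$ on $T$ with $\tau(0)=1$ and $\tau(y)=0$ for $|y|\ge1$. For each level $m\ge3$ and $f\in\Delta^\eta$, define

$$B_m(f,q)=\beta_m(f,\sqrt m\,x)\;(1,\sqrt m\,x)\sum_{q^*}\tau\Big(\frac{q-q^*}{r_m}\Big).$$

The centers $q^*\in\Delta_m$, radius $r_m$, and window $\beta_m$ are as follows.

- For $m<N$, the centers are the $d$ points $(1-\frac1m)e_a+\frac1me_{a+1}$, with indices modulo $d$. They are affinely independent, by diagonal dominance. Take $r_m=\eta/(4m^2)$ and $\beta_m=1$.
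- For $m\ge N$, the centers are the isolated points of $\Delta_m$, and $r_m=m^{-19/10}$. Fix $\omega\in T$ with no zero coordinate, and let $z_f=(D+2)\omega/\|\omega\|_f$. Take $\beta_m(f,z)=\beta(\|z-z_f\|_f)$, for a fixed smooth $\beta\ge0$ that is one on $[0,1]$ and zero on $[2,\infty)$.

In the second case, the window is supported where $D\le\|z\|_f\le D+4$. For large $D$, every $|z_a|$ is at least one there.

If $q$ is supported on at most two actions, then $\kappa(q-f)\ge\eta$. To see this, note that for each pair $a,b$, either one of $q_a,q_b$ is zero or $q_a+q_b=1$. So, in both cases,

$$\kappa(x)\ge c\,m^{-1/2}\quad\text{on the support of }B_m.\tag{6}$$

The same observation shows that $\Lambda$ vanishes for $q\in\Delta_2$, since there $\psi_{ab}\ge\varepsilon\eta/2\ge s$ and $|x|\ge\eta$.

For $n\le m$, the function $B_m$ vanishes on $\Delta_n$, except at its centers when $n=m$. This follows from Lemma A.3 if $m\ge N$. For $m<N$, it holds because distinct points of $\Delta_m$ and $\Delta_n$ are at least $1/(mn)$ apart.

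We take $u=\sum_{m\ge3}\alpha_m(f)\cdot B_m(f,q)$, with coefficients $\alpha_m(f)\in\mathbb R\times T$. Then (4) holds for $n=1,2$ with $H_n=0$. Let $M_{n,m}(f)=\mathbb E_f[\hat zB_m^\top]$, computed with $n$ observations. For $n\ge3$, equation (4) becomes

$$M_{n,n}\alpha_n=-\rho_n-\sum_{3\le m<n}M_{n,m}\alpha_m.\tag{7}$$

**Solving the system.** Each $M_{n,n}$ is a Gram matrix. For $n<N$ it is uniformly positive definite on $\Delta^\eta$, by affine independence and compactness. For $n\ge N$, we claim that

$$\|M_{n,n}^{-1}\|\le CD^2e^{(D+3)^2/2}.\tag{8}$$

Consider the Euclidean ball of radius $\sqrt\eta$ about $z_f$. On this ball the window equals one, and (2) gives $P_n\ge c\nu_ne^{-(D+3)^2/2}$. The ball contains at least $c/\nu_n$ lattice points, and at least half of them are centers. For a unit vector $\lambda\in\mathbb R\times T$, the affine function $\lambda\cdot\hat z$ has maximum modulus at least $c/D$ on the ball. The set where its modulus is below a small fixed fraction of this maximum lies in a thin slab, which contains at most a quarter of the lattice points. Summing over the remaining centers proves (8).

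Next consider $m<n$. There are two cases.

*Near levels: $m\ge N$ and $n\le m^{11/10}$.* By Lemma A.3, the bumps of level $m$ meet $\Delta_n$ only at their centers. So $M_{n,m}=0$ unless $n=jm$ for an integer $j\ge2$. In that case the window contains $O(1/\nu_m)$ centers. At each of them, $D\sqrt j\le\|z\|_f\le(D+4)\sqrt j\le n^{1/10}$. Since $\nu_n\le\nu_m$, (2) gives

$$\|M_{jm,m}\|\le C\sqrt j\,D^2e^{-jD^2/2}.\tag{9}$$

*Far levels: $m<N$ or $m<n^{10/11}$.* By (6), $B_m$ is supported where $|z|\ge cn^{1/22}$. Hoeffding's inequality and (1) give $\|M_{n,m}\|+\|\nabla M_{n,m}\|\le C\exp(-cn^{1/11})$.

The constants in (8) and (9) do not depend on $D$, provided that $N$ is large enough given $D$. Hence, as $n\to\infty$,

$$\sum_{m<n}\Big(\frac nm\Big)^2\|M_{n,n}^{-1}\|\,\|M_{n,m}\|\le CD^4\sum_{j\ge2}j^{5/2}e^{(D+3)^2/2-jD^2/2}+o(1).\tag{10}$$

Fix $D\ge10$ so that the first term on the right is at most $1/4$, and then fix $N$. The left side is at most $1/2$ for all large $n$. Define $\alpha_n$ recursively by (7). Induction using (5) and (10) gives $|\alpha_n|\le CWn^{-2}$, with the finitely many initial levels absorbed into $C$.

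Now differentiate (7). For all $m\le n$, (1) gives $\|\nabla M_{n,m}\|\le C\sqrt n$. Together with the bound for far levels, this gives

$$\sum_{m\le n}\|\nabla M_{n,m}\|\,|\alpha_m|\le CWn^{1/2-10/11}\le CWn^{-1/3}.$$

A second induction using (5) and (10) gives $|\nabla\alpha_n|\le CWn^{-1/3}$. Each $\alpha_n$ vanishes where $s=0$, so it extends by zero to $\Delta$.

**Bounding the correction.** The term $\alpha_m\cdot B_m$ has size $O(m^{-2})$. Its gradient in $(f,q)$ is at most

$$CW\big(m^{-2}r_m^{-1}+m^{-3/2}+m^{-1/3}\big)\le CWm^{-1/10}.$$

By (6), these bounds are $O(|x|^4)$ and $O(W\kappa^{1/5})$, respectively.

At most one level $m\ge N$ is active at any $(f,q)$. If two levels $m<n$ were active, their windows would force $n/m\le(1+4/D)^2<2$. By Lemma A.3, their centers would then be at least $m^{-9/5}/2>r_m+r_n$ apart, a contradiction.

Thus $|u|\le C|x|^4$, and Young's inequality gives
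$$|\nabla u|\le Cw^{4/5}\kappa^{1/5}\le\theta w+C_\theta\kappa.$$
The sum defining $u$ is locally finite off the diagonal $f=q$, so these bounds also make $u$ Lipschitz. Hence $U=\Lambda_1+u$ has all of the stated properties. ∎

## C Proof of Theorem 4.1

It remains to pass from stationarity to the axioms. Let $\gamma=\nabla\Psi$, taken in $\mathbb R^d$:

$$\gamma_a(x)=\frac1{d-1}\sum_{b\ne a}\Big(\frac{x_a}{\psi_{ab}}+\frac{\varepsilon^2x_a}{\psi_{ba}}\Big).$$

This has the sign of $x_a$ and modulus at most $1+\varepsilon$. As $\varepsilon\to0$, it converges to $\operatorname{sign}(x_a)$ locally uniformly on $\{x_a\ne0\}$.

For $f\ne p$, call the direction $v=(p-f)/|p-f|$ *admissible*. When $d=3$, also call $v=e_a-e_b$ admissible if $p_a>f_a$ and $p_b<f_b$. In both cases, $v\cdot(p-f)\ge|p-f|/\sqrt2$.

**Lemma C.1.** *There are $\varepsilon_0,c_0,C>0$, depending only on $d$ and $\eta$, such that*
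$$v\cdot(\mathbb E_p-\mathbb E_f)\,\gamma(q-f)\ge c_0\mu-C|p-f|$$
*for all $\varepsilon\le\varepsilon_0$, $n\ge1$, $f\in\Delta^\eta$, $p\ne f$, and admissible $v$.*

*Proof.* It suffices to prove the lower bound $c_0\mu$ when $\varepsilon$, $1/n$, and $|p-f|$ are all small. If $n$ is bounded or $|p-f|$ is bounded below, then $\mu\le C|p-f|$, and Lemma A.2 gives the claim.

Suppose this lower bound fails. Then there is a sequence with $\varepsilon,1/n,|p-f|\to0$ along which the left side divided by $\mu$ has nonpositive upper limit. Put $h=\sqrt n(p-f)$. Pass to a subsequence on which $f\to f^*$, $v\to v^*$, $h/|h|\to\omega$, and $|h|\to\lambda\in[0,\infty]$.

Every product $v_a^*\omega_a$ is nonnegative, and at least one is positive. For $v=e_a-e_b$ this uses $d=3$, since $\omega_a=\omega_b=0$ would force $\omega=0$.

*Case $\lambda<\infty$.* Let $p_t=f+t(p-f)$ and $z_t=\sqrt n(q-p_t)$. By (1),
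$$(\mathbb E_p-\mathbb E_f)\gamma_a=\int_0^1\mathbb E_{p_t}\big[\gamma_a(z_t+th)\,\langle h,z_t\rangle_{p_t}\big]\,dt.$$
Divide by $|h|$. By the central limit theorem and bounded second moments, the result converges to
$$\int_0^1\mathbb E\big[\operatorname{sign}(Z_a+t\lambda\omega_a)\langle\omega,Z\rangle_{f^*}\big]dt=2\omega_a\int_0^1\phi_a(t\lambda\omega_a)\,dt.$$
Here $Z\sim N(0,\Sigma_{f^*})$, and $\phi_a$ is the density of $Z_a$. The equality uses $\operatorname{Cov}(Z_a,\langle\omega,Z\rangle_{f^*})=\omega_a$. The inner product of this limit with $v^*$ is positive. Since $\mu\le|h|$, this is a contradiction.

*Case $\lambda=\infty$.* Now $\mu=1$ eventually, and $\mathbb E_f\gamma\to0$ by the central limit theorem. Under $p$, the vector $x/|p-f|$ tends to $\omega$ in probability. So $\mathbb E_p\gamma_a\to\operatorname{sign}(\omega_a)$ whenever $\omega_a\ne0$.

If $v=(p-f)/|p-f|$, the left side therefore tends to $\|\omega\|_1>0$. If $v=e_a-e_b$, assume by symmetry that $\omega_a>0$. Since $p_b<f_b$, we have $\mathbb E_p\gamma_b\le(1+\varepsilon)\Pr_p(q_b>p_b)\to\frac12$. The left side then has lower limit at least $\frac12$. Both conclusions are contradictions. ∎

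*Proof of Theorem 4.1.* Since $\eta$ is arbitrary, it suffices to prove parts 1 and 2 on $\Delta^{4\eta}$.

Choose $\varepsilon\le\min\{\varepsilon_0,\delta/2,1\}$. Let $\theta\le1/(16d)$ be a small constant, depending only on $d$ and $\eta$, that is specified below. Choose $s_0\le\varepsilon\eta/2$ so that $20d|\nabla s|\le\theta$. Take $U$ from Proposition B.1, and set

$$\ell=K|x|^2+\Lambda_0+U,$$

where $K$ is large and is chosen last. This loss satisfies EDS, ZM, and Stability.

By (3) and Proposition B.1, for $v\in T$ both $\partial_v^q\ell$ and $-\partial_v^f\ell$ have the form

$$v\cdot\big(2Kx+w\gamma(x)+g(f,q)\big),\qquad|g_a|\le2\theta w+C_1\big(|x_a|+\kappa(x)\big).\tag{11}$$

The vector $g$ differs between the two derivatives, and it vanishes for $f\notin\Delta^\eta$. The constant $C_1$ does not depend on $K$.

**SPA and CPR.** Suppose that $x_a>0>x_b$. Then
$$\gamma_a-\gamma_b\ge\frac1{d-1}\max\Big\{\frac{|x_a|}{\psi_{ab}},\frac{|x_b|}{\psi_{ba}}\Big\}\ge\frac1{2d}.$$
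For $v=e_a-e_b$ and $2K\ge3C_1+1$, expression (11) is therefore at least

$$\frac w{4d}+|x_a|+|x_b|>0.\tag{12}$$

Consider a Pareto comparison in either argument of $\ell$, and move linearly from the better point to the worse one. Each coordinate of $x$ that changes moves away from zero. The displacement of $x$ sums to zero, so it is a positive combination of vectors $e_a-e_b$ with $x_a>0>x_b$ inside the segment. By (12), the loss strictly increases.

Applying this to the segment from $q=f$ to an arbitrary $q$ also gives

$$\ell(f,q)\ge\frac{w(f)}{8d}\|f-q\|_1.\tag{13}$$

**DP and DPA.** Proposition B.1 gives $\mathbb E_f\nabla_f\ell=0$. Hence
$$-\partial_v^fR_n(f,p)=2Kv\cdot(p-f)+w\,v\cdot(\mathbb E_p-\mathbb E_f)\gamma+v\cdot(\mathbb E_p-\mathbb E_f)g.$$
Let $v$ be admissible. By Lemma A.2, the last term has modulus at most $C_2\theta w\mu+C_3|p-f|$. Here $C_2$ depends only on $d$ and $\eta$, and $C_3$ does not depend on $K$. Require $\theta\le c_0/(2C_2)$. For large $K$, Lemma C.1 gives

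$$-\partial_v^fR_n(f,p)\ge\tfrac12c_0w\mu+|p-f|.\tag{14}$$

This also holds for $f\notin\Delta^\eta$, where only the quadratic term is present.

Integrating (14) along the segment from $p$ to $f$ proves DP. When $d=3$, the decomposition used for SPA writes every Pareto move relative to $p$ in admissible directions. So (14) also proves DPA.

If $p\in\Delta^{4\eta}$, the first half of the segment from $p$ to $f$ lies in $\Delta^{2\eta}$, where $w=s_0^{20}$. Integrating (14) gives $\mathrm{Reg}_n(f,p)\ge c|f-p|\mu$, which is part 2.

**Accuracy.** For $f\in\Delta^{2\eta}$, we have $s_0^{-20}\ell=\Psi(x)+O(|x|^2)$. Rescale $\ell$ by $s_0^{-20}$. For small nonzero $x$, its ratio to $\|x\|_1$ is then within $3\delta/4$ of one.

**Linear Sensitivity.** So far, (13) gives sensitivity only where $w>0$. Repeat the construction for a sequence $\eta_j\to0$. Scale the resulting losses $\ell_j$ to have Lipschitz constant one, and add $\frac\delta4\sum_{j\ge1}2^{-j}\ell_j$ to $\ell$. This preserves the axioms and the regret bound, and it increases the loss by at most $\frac\delta4\|x\|_1$. By (13), the sum is linearly sensitive. ∎

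## D Proof of Theorem 4.2

Fix a smooth $\chi\ge0$ supported in $[\eta,1-\eta]$, and let $F(x)=\int\chi(t)\ell(t,t+x)\,dt$ for $|x|\le\eta$. Since $\eta$ and $\chi$ are arbitrary, it suffices to show that $F(x)=o(|x|)$.

Suppose not. By the Arzelà–Ascoli theorem, there is a sequence of real numbers $N\to\infty$ along which $NF(y/N)$ converges locally uniformly to a nonzero Lipschitz function $F_\infty\ge0$ with $F_\infty(0)=0$. We will show that $F_\infty$ is affine, which is impossible.

Write $\mathrm e(\xi)=e^{2\pi i\xi}$ and $x=q-t$. Fix $a\in C_c^\infty(0,\infty)$.

**The first-order condition.** By DP, for every $n$ and almost every $t$,
$$\sum_kP_n(k/n;t)\,\partial_t\ell(t,k/n)=0.\tag{15}$$
Let $\zeta$ be a smooth cutoff that equals one near zero and is supported in $(-\eta,\eta)$. With $Q_1$ from (2) written in the scalar coordinate, define
$$g_n(t,x)=\chi(t)\,\zeta(x)\,e^{-nx^2/(2t(1-t))}\big(1+n^{-1/2}Q_1(t,\sqrt n\,x)\big).$$
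By (2) and the tail bound,
$$\sum_k\Big|g_n(t,\tfrac kn-t)-\chi(t)\sqrt{2\pi nt(1-t)}\,P_n(\tfrac kn;t)\Big|=O(n^{-1/2}).$$
Since $\partial_t\ell$ is bounded, (15) gives
$$\frac1n\sum_k\int\partial_t\ell(t,\tfrac kn)\,g_n(t,\tfrac kn-t)\,\mathrm e(-nt)\,dt=O(n^{-3/2}).$$
Integrate by parts and divide by $2\pi in$. This yields

$$\frac1n\sum_k\Theta_n(k/n)=O(n^{-5/2}),\qquad\Theta_n(q)=\int\ell(t,q)\,G_n(t,q-t)\,\mathrm e(-nt)\,dt,\tag{16}$$

where $G_n=g_n-(\partial_tg_n-\partial_xg_n)/(2\pi in)$. Treating $n$ as a real variable, we have

$$|\partial_n^j\partial_t^k\partial_x^lG_n|\le C_{jkl}\,n^{l/2-j}e^{-nx^2}.\tag{17}$$

**Averaging over sample sizes.** The function $\Theta_n$ is supported in $(0,1)$ and has Lipschitz constant $O(1)$. So the periodic function $\xi\mapsto\frac1n\sum_{k\in\mathbb Z}\Theta_n((k+\xi)/n)$ has Lipschitz constant $O(1/n)$. Its Fourier coefficients are $\int\Theta_n(q)\,\mathrm e(-mnq)\,dq$.

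We use the classical fact that the $M$th Fourier partial sum of a periodic $L$-Lipschitz function has uniform error $O(L\log M/M)$. Apply it at $\xi=0$ with $M=\lfloor N^3\rfloor$. Multiply (16) by $Na(n/N)$ and sum over $n$, to obtain

$$\sum_{|m|\le N^3}I_m=O(N^{-1/2}),\tag{18}$$

where
$$I_m=N\iint\ell(t,q)\sum_na(n/N)\,G_n(t,q-t)\,\mathrm e\big(n(mq-t)\big)\,dt\,dq.$$

**The terms with $m\ne1$.** Integrate by parts once, in $q$ if $m\ne0$ and in $t$ if $m=0$. This gives
$$I_m=\frac1{1+|m|}\iint\sum_nA_n(t,q)\,\mathrm e\big(n(mq-t)\big)\,dt\,dq,$$
with an amplitude $A_n$ that is supported on $n\asymp N$. By (17) and the bounds $|\nabla\ell|\le C$ and $|\ell|\le C|x|$, we have $|\partial_n^jA_n|\le C_jN^{-j}e^{-cNx^2}$, uniformly in $m$.

Summing by parts twice in $n$, and also using the trivial bound, shows that the inner sum is at most
$$CN\big(1+N\operatorname{dist}(mq-t,\mathbb Z)\big)^{-2}e^{-cNx^2}.$$
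For fixed $x$, we have $mq-t=(m-1)t+mx$. As $t$ ranges over $[0,1]$, this is uniformly distributed modulo one. The integral over $t$ is therefore $O(e^{-cNx^2})$. Integrating over $x$ gives $|I_m|\le CN^{-1/2}/(1+|m|)$. By (18),
$$I_1=O(N^{-1/2}\log N)\to0.$$

**The term with $m=1$.** Substituting $q=t+y/N$ gives
$$I_1=\iint N\ell(t,t+y/N)\Big[\frac1N\sum_na(n/N)\,G_n(t,y/N)\,\mathrm e(ny/N)\Big]dt\,dy.$$
For each $y$, the bracket converges uniformly in $t$ to $\chi(t)\check a(y)$, where $\check a(y)=\int a(u)\,\mathrm e(uy)\,du$. The bracket vanishes unless $|y|/N<\eta<1/2$, and three summations by parts bound it by $C(1+|y|)^{-3}$. Since $N\ell(t,t+y/N)\le C|y|$, dominated convergence gives

$$\int F_\infty(y)\,\check a(y)\,dy=0.$$

This holds for every $a\in C_c^\infty(0,\infty)$, so the distributional Fourier transform of $F_\infty$ vanishes on one open half-line. Since $F_\infty$ is real, it vanishes on the other as well. Hence $F_\infty$ is a polynomial. It is Lipschitz, so it is affine, which is the required contradiction. ∎
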